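\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}_{\mathcal{G}}}

\title{More Capacity Can Cause Failure under Local Routing: A Two-Path Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit a theorem of Yaz{\i}c{\i}o\u{g}lu, Roozbehani, and Dahleh on locally routed flows in acyclic networks. Suppose that some node has links to at least two distinct nodes, not all of them destinations, and that its routing is capacity-monotone, i.e., enlarging some of its outgoing links strictly reduces the flow on its other operational links. The theorem states that, for suitable capacities and external inflow, the network transfers the inflow but no longer does so when capacity is added. We give a short proof of the full statement directly from the definitions. The proof sends one unit of flow along each of two paths and enlarges a single link, and it does not need to determine which links fail or when. Under the same assumptions, the two paths also show that enlarging one link can take the resilience from a positive value to zero.
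\end{abstract}

\section{Introduction}
\label{intro}

Traffic in road and data networks is often directed by decisions that depend only on nearby links. Such decisions may overload distant parts of the network, and the resulting failures may spread. This has motivated work on dynamical models of cascades under distributed routing (e.g., \cite{Como13,Savla14,Savla19}) and on containing cascades by deliberately restricting the network (e.g., \cite{Motter04,Yazicioglu16,Yazicioglu17}). In particular, Yaz{\i}c{\i}o\u{g}lu, Roozbehani, and Dahleh \cite[Theorem 4.2]{Yazicioglu16} proved that additional capacity can cause a systemic failure. Their theorem applies to every acyclic network in which some node with capacity-monotone routing has links to two or more nodes that are not all destinations. Their proof, the only one known to us, starts from a lemma on safe transfer. It then uses cuts to show that a feasible flow is unique, compares the trajectories of two systems, locates the first link to fail, and uses a cut again to show that the damaged network cannot carry the inflow.

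In this paper, we prove the same theorem without any of these steps. Two observations make this possible. First, it is enough to place capacity on two paths that separate at a single node, so that only one routing decision remains in the network. Second, the cascade does not have to be analyzed. If the enlarged system were transferring, its limiting flow would be split evenly at that node. Since failures are irreversible, both links involved would have been operational all along, and in that case the split is not even.

The idea of enlarging a link that feeds a saturated node is due to \cite{Yazicioglu16}, and examples of this effect under proportional routing appear in \cite[Fig.~1]{Yazicioglu16} and, for a model with densities, in \cite[Section IV-A]{Yazicioglu17}. Disabling all the links outside a small subnetwork is a standard device in the study of Braess' paradox (e.g., \cite{Milchtaich06,Macko10,Cenciarelli16}). Our contribution is to combine these ideas with the argument from the limiting flow.

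Section \ref{prelim} fixes the notation, and Section \ref{model} recalls the model. Section \ref{main} begins with the proof and then gives some complementary results, which the proof does not use. Section \ref{conclusion} contains closing remarks.

\section{Preliminaries}
\label{prelim}

\subsection{Notation}
For a finite set $X$, the nonnegative and the positive vectors indexed by $X$ form the sets $\mathbb{R}_+^X$ and $\mathbb{R}_{++}^X$. Inequalities between vectors are entrywise, and $[\mathbf{0},z]$ is the set of vectors between $\mathbf{0}$ and $z$. For $A\subseteq X$, we write $z[A]=\sum_{e\in A}z_e$, and $\chi_A$ is the indicator vector of $A$.

\subsection{Graph basics}
Let $\G=(\V,\E)$ be a finite directed multi-graph. The links entering and leaving a node $x$ form the sets $\E_x^-$ and $\E_x^+$, and $\V_x^+$ is the set of heads of the links in $\E_x^+$. Paths are directed, may have no links, and are identified with their sets of links. A node $y$ is reachable from $x$ if some path leads from $x$ to $y$. If $\G$ is acyclic, then its nodes have a topological order, in which the tail of each link precedes its head.

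\section{System Model}
\label{model}
This section recalls the model of \cite{Yazicioglu16}.

\begin{definition}[\emph{Flow Network}]
The origins $\V_O$ of $\G$ are the nodes without incoming links, the destinations $\V_D$ are those without outgoing links, and the remaining nodes $\V_I$ are intermediate. The graph is a flow network if some destination is reachable from each node. We ignore isolated nodes, which play no role in the dynamics.
\end{definition}

\begin{definition}[\emph{Local Routing Policy}]
Given capacities $C\in\mathbb{R}_+^\E$ and an inflow $\mu\geq0$ at a node $x\notin\V_D$, a local routing policy $\R$ assigns a flow $\R_e^x(C,\mu)\geq0$ to each $e\in\E_x^+$. These flows depend on $C$ only through its entries on $\E_x^+$, and they satisfy
\begin{gather}
\sum_{e\in\E_x^+}\R_e^x(C,\mu)=\mu, \label{cons}\\
\mu\leq C[\E_x^+]\;\Rightarrow\;\R_e^x(C,\mu)\leq C_e,\quad\forall e\in\E_x^+. \label{fit}
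\end{gather}
\end{definition}

\begin{definition}[\emph{Locally Routed Network Flow}]
Let $\lambda\in\mathbb{R}_+^{\V_O}$ be an external inflow, extended by zero to the other nodes. The system $(\G,C,\R,\lambda)$ has capacities $C(t)$ and flows $f(t)$, starting from $C(0)=C$ and $f(0)=\mathbf{0}$. The inflow at a node $x$ is
\begin{equation}
\mu_x(t)=\lambda_x+\sum_{e\in\E_x^-}f_e(t).
\end{equation}
A link $e=(x,y)$ fails at time $t$ if it is overloaded, i.e.,
\begin{equation}
\label{fail1}
\R_e^x(C(t),\mu_x(t))>C_e(t),
\end{equation}
or if it carries flow into a dead end, i.e.,
\begin{equation}
\label{fail2}
f_e(t)>0,\quad y\notin\V_D,\quad C_j(t)=0\;\;\forall j\in\E_y^+.
\end{equation}
In that case, $C_e(t+1)=f_e(t+1)=0$. Otherwise,
\begin{equation}
\label{dyn}
C_e(t+1)=C_e(t),\quad f_e(t+1)=\R_e^x(C(t),\mu_x(t)).
\end{equation}
\end{definition}

The condition $y\notin\V_D$ is implicit in \cite{Yazicioglu16}, since without it every link delivering flow to a destination would fail. Note that $f(t)\leq C(t)\leq C$ and that a zero capacity stays zero. Accordingly, \emph{a link with a positive limiting flow never fails.}

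A vector $f\in\mathbb{R}_+^\E$ is balanced if
\begin{equation}
\label{bal}
\lambda_x+f[\E_x^-]=f[\E_x^+],\quad\forall x\notin\V_D,
\end{equation}
and $\F(C,\lambda)$ denotes the set of balanced vectors $f\leq C$.

\begin{definition}[\emph{Transferring Network Flow}]
The system $(\G,C,\R,\lambda)$ is transferring if $(C(t),f(t))$ has a limit $(C^*,f^*)$ with $f^*\in\F(C^*,\lambda)$. It is safely transferring if, in addition, $C^*=C$.
\end{definition}

\begin{definition}[\emph{Resilience}]
The resilience of $(\G,C,\R,\lambda)$ is the infimum of $\delta[\E]$ over all $\delta\in[\mathbf{0},C]$ for which $(\G,C-\delta,\R,\lambda)$ is non-transferring. (It is written as a minimum in \cite{Yazicioglu16}, but it need not be attained.)
\end{definition}

\section{Main Results}
\label{main}
We consider acyclic networks throughout, and we proceed in two parts:
\begin{enumerate}
\item We prove Theorem 4.2 of \cite{Yazicioglu16} from the definitions, and we draw a consequence for resilience.
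\item For completeness, we derive the other two theorems of \cite{Yazicioglu16} from a single lemma, and we apply the limiting flow argument to strictly positive capacities.
\end{enumerate}

\subsection{Failure Caused by Enlarging One Link}

We call a node $v$ a \emph{fork} if $|\V_v^+|\geq2$ and $\V_v^+\not\subseteq\V_D$. The theorem requires a fork at which the routing has the following property.

\begin{definition}[\emph{Capacity-Monotone Local Routing}]
A policy $\R$ is capacity-monotone at $v$ if, whenever $\mu>0$ and the capacities $\tilde C\geq C$ differ somewhere on $\E_v^+$,
\begin{equation}
\label{mono}
\R_e^v(\tilde C,\mu)<\R_e^v(C,\mu)
\end{equation}
holds for every $e\in\E_v^+$ with $\tilde C_e=C_e>0$.
\end{definition}

For instance, dividing the inflow in proportion to the outgoing capacities is capacity-monotone.

\begin{theorem}[{\cite[Theorem 4.2]{Yazicioglu16}}]
\label{mainthm}
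Let $\G$ be an acyclic flow network with a fork $v$, and let the local routing policy $\R$ be capacity-monotone at $v$. Then there are an external inflow $\lambda\in\mathbb{R}_+^{\V_O}$ and capacities $\tilde C\geq C$ in $\mathbb{R}_+^\E$ for which $(\G,C,\R,\lambda)$ is transferring and $(\G,\tilde C,\R,\lambda)$ is not.
\end{theorem}

\begin{proof}
Choose links $a=(v,w)$ and $b=(v,u)$ with $w\in\V_I$ and $u\neq w$. We may assume that $w$ is not reachable from $u$. Otherwise, $u$ is intermediate and, by acyclicity, not reachable from $w$, so we can swap $a$ and $b$.

Let $S$ be a path from an origin $o$ to $v$, and mark one outgoing link at each non-destination node. Let the path $P$ follow $S$, then $a$, and then marked links up to a destination. Define $Q$ in the same way with $b$ in place of $a$ (see Fig.~\ref{twopaths}). By acyclicity, neither path returns to a node of $S$. Hence, $v$ is the only node with two outgoing links in $P\cup Q$, and $Q$ does not visit $w$. Let $\lambda$ be $2$ at $o$ and zero elsewhere, fix any $\varepsilon>0$, and set
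\begin{equation}
\label{caps}
C=\chi_P+\chi_Q,\qquad \tilde C=C+\varepsilon\chi_{\{a\}}.
\end{equation}

1) \emph{The system with capacities $C$ is transferring.} Let $P_t$ and $Q_t$ consist of the first $t$ links of $P$ and $Q$ (the whole path if it is shorter). We claim that
\begin{equation}
\label{traj}
C(t)=C,\qquad f(t)=\chi_{P_t}+\chi_{Q_t}.
\end{equation}
This holds at $t=0$. If it holds at $t$, then no non-destination node receives more than its outgoing capacity, so neither \eqref{fail1} nor \eqref{fail2} occurs. Moreover, \eqref{cons} and \eqref{fit} leave no choice in routing. The node $v$ receives either nothing or two units, which it must split evenly, and every other node has at most one outgoing link of positive capacity. So each unit advances by one link, and \eqref{traj} holds at $t+1$. Thus, $f(t)=C\in\F(C,\lambda)$ for all large $t$.

2) \emph{The system with capacities $\tilde C$ is not.} Suppose that it is transferring, with limiting flow $f^*\leq\tilde C$. Balance along $S$ gives $f^*_e=2$ for all $e\in S$, and $f^*_a+f^*_b=2$. On the other hand, $f_b^*\leq\tilde C_b=1$, and balance at $w$ gives $f_a^*\leq\tilde C[\E_w^+]=1$. Hence,
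\begin{equation}
\label{even}
f_a^*=f_b^*=1.
\end{equation}
In particular, the links in $S\cup\{a,b\}$ have positive limiting flows, so they never fail. The external inflow therefore travels along $S$, and for all $t\geq|S|$ the node $v$ has inflow $2$ and its initial outgoing capacities. By \eqref{dyn} and \eqref{mono},
\begin{equation}
\label{contra}
f_b^*=\R_b^v(\tilde C,2)<\R_b^v(C,2)=1,
\end{equation}
which contradicts \eqref{even}.
\end{proof}

\begin{figure}[htb]
\centering
\begin{tikzpicture}[>=stealth,font=\small,
  n/.style={circle,draw,minimum size=5mm,inner sep=0pt}]
\node[n] (o) at (0,0) {$o$};
\node[n] (v) at (1.5,0) {$v$};
\node[n] (w) at (3.3,0.9) {$w$};
\node[n] (u) at (3.3,-0.9) {$u$};
\node[n] (m) at (5,0) {};
\node[n] (d) at (6.4,0) {};
\draw[->] (-0.9,0) -- node[above] {$2$} (o);
\draw[->,dashed] (o) -- node[above] {$2$} node[below] {$S$} (v);
\draw[->,very thick] (v) -- node[above,sloped] {$1+\varepsilon$} node[below] {$a$} (w);
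\draw[->] (v) -- node[below] {$1$} node[above] {$b$} (u);
\draw[->,dashed] (w) -- node[above] {$1$} (m);
\draw[->,dashed] (u) -- node[below] {$1$} (m);
\draw[->,dashed] (m) -- node[above] {$2$} (d);
\end{tikzpicture}
\caption{The capacities $\tilde C$ on $P$ (upper) and $Q$ (lower), where dashed arrows stand for paths. The path $S$ may be empty, the branches need not merge, and $u$ may be a destination or the node where they merge.}
\label{twopaths}
\end{figure}

\begin{remark}
The proof uses acyclicity only to find the two paths, and it uses capacity-monotonicity only in \eqref{contra}. No continuity of $\R$ is needed, since the arguments of $\R^v$ are eventually constant.
\end{remark}

In \eqref{caps}, as in the proof in \cite{Yazicioglu16}, the origins have no spare capacity. As such, the resilience is already zero before any link is enlarged. Our next result shows that the same two paths give a strict loss of resilience.

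\begin{cor}
\label{rescor}
Under the assumptions of Theorem \ref{mainthm}, there are capacities and an external inflow for which the resilience is positive, and for which enlarging a single link yields a non-transferring system.
\end{cor}

\begin{proof}
Keep the notation above, and let $\gamma=\R_a^v(C+\chi_{\{a\}},2)$. By \eqref{cons}, \eqref{fit}, and \eqref{mono}, $1<\gamma\leq2$. Let $\eta=(\gamma-1)/3$, let $c$ be the link of $P$ leaving $w$, and define capacities $D$ by
\begin{equation}
D_b=1,\quad D_a=1+\eta,\quad D_c=1+2\eta,
\end{equation}
with $D_e=3$ on the rest of $P\cup Q$ and $D_e=0$ elsewhere.

Let $\delta\in[\mathbf{0},D]$ satisfy $\delta[\E]\leq\eta$. Under $D-\delta$, the outgoing capacity of $v$ is at least $2$, so $v$ splits an inflow of $2$ into some $\theta\leq1+\eta$ on $a$ and $2-\theta$ on $b$ without overloading either link. The capacity of $c$ is at least $1+\eta$, and the rest of $P\cup Q$ has capacity at least $2$. Hence, $\theta\chi_P+(2-\theta)\chi_Q\leq D-\delta$, and the induction in part 1 gives $f(t)=\theta\chi_{P_t}+(2-\theta)\chi_{Q_t}$ with no failures. So the resilience of $(\G,D,\R,\lambda)$ is at least $\eta$.

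Now raise $D_a$ to $2$, and suppose that the resulting system is transferring. Then $f_a^*+f_b^*=2$, $f_b^*\leq1$, and $f_a^*\leq D_c<\gamma\leq2$. Both flows are thus positive. As in part 2, $v$ eventually has inflow $2$ and its initial outgoing capacities, so $f_a^*=\gamma$, a contradiction.
\end{proof}

\subsection{Complementary Results}

The other two theorems of \cite{Yazicioglu16} give conditions under which no failure occurs. Both follow from the next lemma, which is a variant of \cite[Lemma 4.1]{Yazicioglu16}.

\begin{lem}
\label{safe}
Let $\G$ be an acyclic flow network, and suppose that some $g\in\F(C,\lambda)$ equals $C$ on every link leaving a fork. Then $(\G,C,\R,\lambda')$ is safely transferring for every local routing policy $\R$ and every $\lambda'\in[\mathbf{0},\lambda]$.
\end{lem}

\begin{proof}
We show by induction that $C(t)=C$ and that no node sends more to any intermediate node under $f(t)$ than under $g$. This is clear at $t=0$. If it holds at $t$, then
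\begin{equation}
\mu_x(t)\leq g[\E_x^+]\leq C[\E_x^+],\quad\forall x\notin\V_D,
\end{equation}
so no link fails. On the links leaving a fork, $f(t+1)\leq C=g$. Any other node $x$ with a link to an intermediate node $y$ has $\V_x^+=\{y\}$, and it sends $\mu_x(t)\leq g[\E_x^+]$ to $y$. This completes the induction. Since no link ever fails, \eqref{dyn} shows, node by node in topological order, that all flows become constant. The limit is balanced by \eqref{cons}.
\end{proof}

\begin{theorem}[{\cite[Theorems 4.3 and 4.4]{Yazicioglu16}}]
\label{comp}
Let $\G$ be an acyclic flow network, $C\in\mathbb{R}_+^\E$, and $\lambda\in\mathbb{R}_+^{\V_O}$.
\begin{enumerate}
\item If $\G$ has no fork and $(\G,C,\R,\lambda)$ is transferring, then so is $(\G,\tilde C,\R,\lambda)$ for every $\tilde C\geq C$.
\item If $\F(C,\lambda)\neq\emptyset$, then there is $C'\in[\mathbf{0},C]$ such that $(\G,C',\R,\lambda')$ is safely transferring for every local routing policy $\R$ and every $\lambda'$ with $\F(C',\lambda')\neq\emptyset$. These inflows include all $\lambda'\in[\mathbf{0},\lambda]$.
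\end{enumerate}
\end{theorem}

\begin{proof}
1) The limiting flow under $C$ belongs to $\F(\tilde C,\lambda)$, and there is no fork, so Lemma \ref{safe} applies to $\tilde C$.

2) As in \cite{Yazicioglu16}, take any $C'\in\F(C,\lambda)$. Lemma \ref{safe} with $g=C'$ gives safe transfer, and hence $\F(C',\lambda')\neq\emptyset$, for all $\lambda'\in[\mathbf{0},\lambda]$. Conversely, $\F(C',\lambda')\neq\emptyset$ implies $\lambda'_x\leq C'[\E_x^+]=\lambda_x$ at every origin $x$.
\end{proof}

The statement of \cite[Theorem 4.2]{Yazicioglu16} allows zero capacities and inflows, and our proof uses this freedom. The instances constructed in \cite{Yazicioglu16} are strictly positive. We conclude by showing that the limiting flow argument covers those instances as well, at the cost of an induction over the nodes.

\begin{prop}
\label{positive}
Under the assumptions of Theorem \ref{mainthm}, let $\lambda\in\mathbb{R}_{++}^{\V_O}$, and let $C\in\mathbb{R}_{++}^\E$ be balanced. Let $w$ be the first intermediate node of $\V_v^+$ in a topological order, and let $A=\E_v^+\cap\E_w^-$. If $\tilde C\geq C$, $\tilde C\neq C$, and $\tilde C=C$ outside $A$, then $(\G,C,\R,\lambda)$ is transferring and $(\G,\tilde C,\R,\lambda)$ is not.
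\end{prop}

\begin{proof}
The first system is transferring by Lemma \ref{safe} with $g=C$. Suppose that the second one is too, with limiting flow $f^*$. Let $U$ be the set of nodes other than $w$ from which $w$ is reachable. Then $v\in U$ and $U\cap\V_v^+=\emptyset$, so every link outside $A$ with its head in $U\cup\{w\}$ has its tail in $U\setminus\{v\}$.

We claim that each link $e$ leaving a node $x\in U\setminus\{v\}$ carries $C_e$ for all large $t$. If this holds for the nodes of $U\setminus\{v\}$ preceding $x$, then eventually $\mu_x(t)=C[\E_x^+]$. Balance gives $f^*=C$ on $\E_x^+$, so these links never fail, and \eqref{cons} and \eqref{fit} give the claim for $x$.

Accordingly, $\mu_v(t)=C[\E_v^+]$ for all large $t$, and balance at $w$ gives $f^*[A]\leq C[A]$. Since $f^*\leq C$ on the nonempty set $B=\E_v^+\setminus A$, balance at $v$ forces $f^*[A]=C[A]$ and $f^*=C$ on $B$. Hence, no link in $B$ fails, and $w$ always has an outgoing link of positive capacity. A first failure in $A$ could then only be an overload, which \eqref{fit} excludes because $\mu_v(t)\leq\lambda_v+C[\E_v^-]=C[\E_v^+]$ for all $t$. So $v$ keeps its initial outgoing capacities, and any $b\in B$ has
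\begin{equation}
f_b^*=\R_b^v(\tilde C,C[\E_v^+])<\R_b^v(C,C[\E_v^+])=C_b,
\end{equation}
a contradiction.
\end{proof}

\section{Conclusions and Future Work}
\label{conclusion}
We gave a direct proof that added capacity can make a locally routed flow non-transferring in any acyclic network whose routing is capacity-monotone at some fork. On two suitably chosen paths, a transferring system would have to split its flow evenly between two links that never fail, and capacity-monotonicity rules this out once one of the links is enlarged. Under the same assumptions, the resilience can drop from a positive value to zero.

Since acyclicity serves only to supply the two paths, a natural next step is to determine which networks with cycles admit such failures. It would also be of interest to find how much resilience a given increase in capacity can destroy.

\end{document}
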